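# A Short Proof of the 3-Approximation for Unweighted Vertex Cover with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuzhoy and Naor gave a randomized 3-approximation algorithm for unweighted vertex cover with hard capacities in simple graphs. We give a shorter proof of their theorem. The algorithm finds a maximal matching, solves one linear program, and rounds up. The analysis consists of one dimension count and one chain of inequalities. The algorithm is deterministic, and it allows arbitrary integer capacities and multiplicities as well as parallel edges. As a separate extension, we recover the known factor $f$ for unweighted hypergraphs with edges of size at most $f$, where $f\ge 2$, using two linear programs and no iteration.

## 1 Introduction

An instance of *unweighted vertex cover with hard capacities* is a loopless graph $G=(V,E)$ in which every vertex $v$ has a *capacity* $k(v)$ and a *multiplicity* $m(v)$, both non-negative integers. We may buy up to $m(v)$ copies of $v$, and each copy can cover up to $k(v)$ edges incident to $v$. The task is to cover all edges with as few copies as possible.

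The main theorem of Chuzhoy and Naor [2] is that, in simple graphs, this problem has a randomized polynomial-time 3-approximation. More precisely, their expected cost is at most three times the value of the natural linear programming relaxation. That theorem is the subject of this paper.

**Prior Work** Guha, Hassin, Khuller and Or [4] introduced capacitated vertex cover with unbounded multiplicities. Chuzhoy and Naor [2] added the bounds $m(v)$, and showed that the weighted problem then becomes as hard as set cover. Their algorithm for the unweighted problem rounds randomly and then repairs the outcome. Its analysis uses a charging scheme and Chebyshev's inequality. Gandhi *et al.* [3] refined this method to obtain factor 2. Saha and Khuller [8] obtained factor $O(f)$ for hypergraphs with edges of size at most $f$, allowing parallel edges.

Cheung, Goemans and Wong [1] replaced the random choices by a second linear program. They solve the natural relaxation, round up the vertices above a threshold, and select the other vertices from an extreme point of a covering program built from the first solution. They obtain factor 2.155 for multigraphs and $2f$ for hypergraphs. Their scheme, run with the fixed threshold $1/3$, is the shortest earlier route to factor 3 that we know.

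Kao [5] and Wong [10] independently obtained factor $f$. Their algorithms repeatedly modify and solve a linear program until they reach an extreme point that can be rounded up. These two papers and [1] are the closest to ours.

### 1.1 Our Contribution

We show that for factor 3, a suitable linear program can be written down at the outset. We take the natural relaxation, delete one family of constraints at the endpoints of a maximal matching, and double the price of all other vertices. Rounding up any optimal extreme point gives a cover whose cost is at most three times the value of the natural relaxation. This proves the theorem of [2] in full, deterministically and with parallel edges allowed.

Compared with [1], the proof needs no threshold, no second program, and no conversion of that program's solutions back into edge assignments. Compared with [5, 10], it needs no iterations, and hence no invariants or residual instances. Its one substantial step is Claim 3.

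Several ingredients are borrowed. Lemma 1 is the flow argument of [2], which we reprove. Scaling a vertex together with its shares of the incident edges also appears in [2]. Counting fractional vertices at an extreme point was brought to this problem in [1] and developed in [5, 10], and Claim 3 is a relative of [10, Lemma 6]. The maximal matching bound is the classical one of Gavril and Yannakakis (see [7]), and deleting constraints to simplify extreme points is a standard device [6]. What we add is the choice of program, which lets one matching and one extreme point do all the work.

Section 2 contains the definitions and the flow lemma, and Section 3 proves the theorem. Section 4, which is not needed for that proof, gives a non-iterative proof of the factor $f$ of [5, 10].

## 2 Preliminaries

Let $N(v)$ be the set of edges incident to $v$, and write $x(S)=\sum_{v\in S}x(v)$ for $S\subseteq V$. A *fractional cover* is a pair $(x,y)$ satisfying

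$$\sum_{v\in e}y(e,v)=1\qquad\text{for all } e\in E,\tag{1}$$

$$\sum_{e\in N(v)}y(e,v)\le k(v)\,x(v)\qquad\text{for all } v\in V,\tag{2}$$

$$0\le x\le m,\qquad y\ge 0.\tag{3}$$

A *cover* is a fractional cover in which $x$ and $y$ are integral. In a cover, $x(v)$ counts the copies of $v$, and $y(e,v)=1$ means that $v$ covers $e$. Its cost is $x(V)$.

We use two textbook facts [9]. First, a rational linear program with a non-empty bounded feasible region has an optimal extreme point. Second, a network with integer capacities has an integral maximum flow. Both can be computed in polynomial time.

**Lemma 1** *Given a fractional cover $(x,y)$, a cover of cost $\sum_{v}\lceil x(v)\rceil$ can be found in polynomial time.*

**Proof:** Buy $\lceil x(v)\rceil\le m(v)$ copies of each vertex $v$. Form a network with an arc of capacity 1 from the source to each edge $e$, an arc of capacity 1 from $e$ to each of its endpoints, and an arc of capacity $k(v)\lceil x(v)\rceil$ from each vertex $v$ to the sink. By (1) and (2), $y$ defines a flow of value $|E|$. An integral maximum flow therefore assigns every edge to an endpoint within the capacities bought. □

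## 3 Vertex Cover with Hard Capacities

The natural relaxation, called (UVC) in [2], minimizes $x(V)$ over the fractional covers that also satisfy

$$y(e,v)\le x(v)\qquad\text{for all } e\in N(v)\tag{4}$$

at every vertex $v$. Denote its value by $\mathrm{LP}$. Every cover satisfies (4), so $\mathrm{LP}$ is at most the minimum cost of a cover.

### 3.1 A 3-Approximation Algorithm

**Step 1: (Matching)** Find a maximal matching $M$. Let $U$ be the set of its endpoints, and let $W=V\setminus U$. By maximality, no edge has both endpoints in $W$.

**Step 2: (Solving the program)** Find an optimal extreme point $(x,y)$ of

$$\min\ x(U)+2x(W)\quad\text{subject to (1), (2), (3), and to (4) for } v\in W \text{ only.}\tag{R}$$

**Step 3: (Rounding up)** Output the cover obtained from $(x,y)$ by Lemma 1.

Every solution to (UVC) is feasible for (R), and every solution to (R) is a fractional cover. Thus, by Lemma 1, (R) is feasible exactly when the instance has a cover.

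**Theorem 2** *On every unweighted instance that has a cover, with parallel edges allowed, the algorithm finds a cover of cost at most $3\,\mathrm{LP}$ in deterministic polynomial time.*

Feasibility and running time follow from Section 2, so only the cost remains to be analyzed.

### 3.2 Analysis

Call $u\in U$ *bad* if $x(u)$ is not an integer, and call $v\in W$ *bad* if $0<x(v)<1$. The objective of (R) will pay for the other vertices, and the matching will pay for rounding up the bad ones.

**Claim 3** *There are at most $|U|$ bad vertices.*

**Proof:** For a vector $t\in\mathbb{R}^V$ supported on the bad vertices, let $x_t(v)=(1+t(v))\,x(v)$ for all $v\in V$. On each edge $e=(u,v)$ with $u\in U$ and $v\in W$, let

$$y_t(e,v)=(1+t(v))\,y(e,v),\qquad y_t(e,u)=1-y_t(e,v).$$

All other edges lie inside $U$, and there we let $y_t=y$. Passing from $(x,y)$ to $(x_t,y_t)$ changes the slack of (2) at $u\in U$ by

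$$k(u)\,x(u)\,t(u)+\sum_{e=(u,v):\ v\in W}y(e,v)\,t(v).$$

These are $|U|$ linear forms in $t$. If there are more than $|U|$ bad vertices, then some $t\ne0$ makes all of them vanish. No bad vertex has an integer value, so we can scale $t$ down until $(1\pm t(v))\,x(v)$ lies between $\lfloor x(v)\rfloor$ and $\lceil x(v)\rceil$ for every $v$. Then $(x_t,y_t)$ is feasible for (R):

- Constraint (1) holds by construction. The bounds $0\le x_t\le m$, and (2) on $U$, hold by the choice of $t$.
- At $v\in W$, both sides of (2) and (4) have been multiplied by $1+t(v)\ge0$.
- An edge $e$ changes only if it has a bad endpoint $v\in W$. In that case $0\le y_t(e,v)\le x_t(v)\le1$, so both shares of $e$ are non-negative.

The same holds for $-t$. The points $(x_t,y_t)$ and $(x_{-t},y_{-t})$ are distinct, since $x$ is positive on bad vertices. Their midpoint is $(x,y)$, which contradicts its being an extreme point. □

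**Bounding the cost** If $u\in U$ is not bad, then $\lceil x(u)\rceil=x(u)$. If $v\in W$ is not bad, then $x(v)=0$ or $x(v)\ge1$, so $\lceil x(v)\rceil\le2x(v)$. Rounding up a bad vertex adds less than 1.

Let $(x^*,y^*)$ be an optimal solution to (UVC). By (1) and (4), each edge $(u,u')\in M$ has $x^*(u)+x^*(u')\ge1$, so $|U|=2|M|\le2x^*(U)$. Using Claim 3, and then the feasibility of $(x^*,y^*)$ for (R), we obtain

$$\begin{aligned}
\sum_{v\in V}\lceil x(v)\rceil&\le x(U)+2x(W)+|U|\\
&\le x^*(U)+2x^*(W)+2x^*(U)\\
&\le 3\,\mathrm{LP}.
\end{aligned}$$

This proves Theorem 2. □

## 4 Extensions

We now allow each edge to be any non-empty set of at most $f$ vertices, where $f\ge2$. The definitions, Lemma 1 and (UVC) apply as written.

Kao [5] and Wong [10] keep large values of $x$ from dropping below $1/f$ by adding constraints as their algorithms iterate. We parametrize a family of fractional covers in which this lower bound holds automatically, and this removes the need to iterate. The fixed ratios $p(e,v)$ below come from [1, 2], and the final charging argument is that of [10].

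**Theorem 4** *Let $f\ge2$. On every unweighted hypergraph instance that has a cover and whose edges have size at most $f$, a cover of cost at most $f\cdot\mathrm{LP}$ can be found in polynomial time by solving two linear programs and one flow problem.*

**Proof:** Solve (UVC) to obtain an optimal solution $(x^*,y^*)$. Vertices with $x^*(v)=0$ cover nothing, so we delete them from $V$ and from the edges. Every remaining vertex has $m(v)\ge1$. It also has $k(v)\ge1$, since otherwise it would cover nothing and $x^*(v)$ could be lowered to 0.

Let $U=\{u: x^*(u)\ge1/f\}$ and $W=V\setminus U$. By (1) and (4), every edge meets $U$. Put $p(e,v)=y^*(e,v)/x^*(v)$. By (4) and (2),

$$0\le p(e,v)\le1,\qquad\sum_{e\in N(v)}p(e,v)\le k(v).\tag{5}$$

For $z\in[0,1/f]^W$, define the *remainder* of edge $e$ by

$$r_e(z)=1-\sum_{u\in e\cap U}\frac{p(e,u)}{f}-\sum_{v\in e\cap W}p(e,v)\,z(v).$$

At most $f$ terms are subtracted, each at most $1/f$, so $r_e(z)\ge0$. Let $z^*$ be the restriction of $x^*$ to $W$. By (1), $r_e(z^*)$ is the sum of the non-negative numbers $p(e,u)(x^*(u)-1/f)$ over $u\in e\cap U$. Hence we can fix weights $\lambda(e,u)\ge0$, summing to 1 over $u\in e\cap U$, such that

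$$\lambda(e,u)\,r_e(z^*)=p(e,u)\,\bigl(x^*(u)-1/f\bigr).\tag{6}$$

If $r_e(z^*)=0$, any non-negative weights summing to 1 will do.

We divide each remainder according to these weights. For $v\in W$ and $u\in U$, set

$$\begin{aligned}
x_z(v)&=z(v),& y_z(e,v)&=p(e,v)\,z(v),\\
x_z(u)&=\frac1f+\frac1{k(u)}\sum_{e\in N(u)}\lambda(e,u)\,r_e(z),\qquad& y_z(e,u)&=\frac{p(e,u)}f+\lambda(e,u)\,r_e(z).
\end{aligned}$$

These quantities are affine in $z$ and non-negative, and $x_z(u)\ge1/f$ on $U$. They satisfy (1) by construction and (2) by (5). Thus $(x_z,y_z)$ is a fractional cover for every $z$ in the polytope

$$P=\bigl\{z\in[0,1/f]^W:\ x_z(u)\le m(u)\text{ for all }u\in U\bigr\}.$$

By (5) and (6), $x_{z^*}\le x^*$, so $z^*\in P$. Find an extreme point $z$ of $P$ that minimizes $x_z(V)$. Then $x_z(V)\le\mathrm{LP}$. We output the cover obtained from $(x_z,y_z)$ by Lemma 1.

To bound its cost, let

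$$B=\{v\in W: 0<z(v)<1/f\},\qquad S=\{u\in U: x_z(u)=m(u)\}.$$

At least $|W|$ constraints of $P$ are tight at an extreme point, and exactly $|W|-|B|+|S|$ are tight at $z$. Hence $|B|\le|S|$, and the vertices of $B\cup S$ together cost

$$|B|+m(S)\le 2m(S)\le f\,x_z(S).$$

Every other vertex has $x_z(v)=0$ or $x_z(v)\ge1/f$, so $\lceil x_z(v)\rceil\le f\,x_z(v)$ because $f\ge 2$. The total cost is at most $f\,x_z(V)\le f\cdot\mathrm{LP}$. □

## References

[1] W. C. Cheung, M. X. Goemans and S. C.-W. Wong. Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pp. 1714–1726, 2014.

[2] J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM Journal on Computing*, 36(2):498–515, 2006.

[3] R. Gandhi, E. Halperin, S. Khuller, G. Kortsarz and A. Srinivasan. An improved approximation algorithm for vertex cover with hard capacities. *Journal of Computer and System Sciences*, 72(1):16–33, 2006.

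[4] S. Guha, R. Hassin, S. Khuller and E. Or. Capacitated vertex covering. *Journal of Algorithms*, 48(1):257–270, 2003.

[5] M.-J. Kao. Iterative partial rounding for vertex cover with hard capacities. In *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, pp. 2638–2653, 2017. arXiv:1606.08667.

[6] L. C. Lau, R. Ravi and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[7] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[8] B. Saha and S. Khuller. Set cover revisited: hypergraph cover with hard capacities. In *Proceedings of the 39th International Colloquium on Automata, Languages and Programming*, 2012.

[9] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[10] S. C.-W. Wong. Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017. Statement numbers refer to arXiv:1606.07861.
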